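# Distributed Adaptive Consensus and Optimization without Gain Drift for Linear Multiagent Systems under Bounded Noise

Claude

*Autonomous unpublished manuscript*

In this paper, edge-based and node-based adaptive protocols are constructed for identical stabilizable linear agents on a fixed directed graph with a spanning tree. The protocols use no global information and no bound on the disturbances. Under all bounded process disturbances and bounded continuous sensor noises, the disagreement and the inputs stay bounded and the gains converge. Exact consensus is reached whenever these perturbations are absent or decay polynomially. If one design parameter avoids a countable, network-dependent set, the asymptotic error is at most proportional to the asymptotic perturbation, uniformly over bounded sets of initial errors and perturbations. Corresponding guarantees are obtained for minimizing a strongly convex sum of smooth costs over the agents' equilibria, provided that the graph is strongly connected, the agents communicate and know their out-degrees, and one agent measures its own state.

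## 1. Introduction

Consensus protocols let a group of agents agree by using relative measurements [1], and they underlie many algorithms for distributed optimization [2]. For agents with general linear dynamics, a constant coupling gain must exceed a threshold determined by the Laplacian spectrum, which no agent knows. Adaptive gains remove this requirement. They have been designed for undirected graphs [3], for directed graphs [4, 5], and for optimization [6].

In these works, a gain is obtained by integrating a function of the measured error. Such laws are known to drift under persistent disturbances [7], and three remedies have been used in networks.

The first is leakage, or σ-modification, which keeps the gains bounded but guarantees only convergence to a residual set [8]. The second is a dead zone. It achieves a prescribed local accuracy under process disturbances of unknown size [9, 10], but it also gives up exact consensus. Moreover, those results exclude sensor noise, because the dead zone would have to depend on the noise bound [9, Remark 2]. The third is to damp each gain toward a filtered copy of itself. Liu, Jiang, Zhang, and Mei [11] used this device for optimization (see also [12]), seeking exact convergence together with robustness and small gains, and they named directed graphs as the next problem. However, an arbitrarily small sensor bias makes their gains diverge, as shown in Section 7. The recent stochastic results in [13] concern multiplicative noise, whose effect on the disagreement vanishes at consensus.

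This leaves the following question: can one fully distributed protocol be exact without disturbances and free of drift under all bounded disturbances and sensor noises? We answer it affirmatively for every stabilizable agent model and every fixed directed graph with a spanning tree. To our knowledge, no such protocol was known even for undirected graphs. Each of our gains is a step function of the largest error measured so far, multiplied by a slowly decreasing factor. Its growth with the initial error and the noise amplitude can be made as slow as desired. The result extends to output feedback for detectable agents that exchange observer states. Under the conditions listed in the abstract, it also yields an optimization algorithm that needs no matching condition between the costs and the dynamics.

Two ideas are taken from single-loop adaptive control. Miller and Davison [14] switch a gain when a signal reaches the next of a sequence of thresholds, and obtain regulation for almost all parameter values. Polderman and Mareels [15] combine robustness with regulation by means of two indicators, the second of which prevents persistent imaginary-axis poles. The new difficulty in a network is that different gains respond to different signals. Their ratios have no a priori bound, and a large gain amplifies noise that the other edges must absorb. We overcome this with a pigeonhole argument over scales.

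The rest of the paper is arranged as follows. Section 2 gives notation and lemmas, and Section 3 states the problem. Sections 4 and 5 treat the edge-based and node-based designs. Section 6 treats optimization, Section 7 gives examples and limitations, and Section 8 concludes.

## 2. Notations and Preliminaries

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, the Kronecker product by $\otimes$, and the vector of ones by $\mathbf 1$. The disagreement of $y=(y_1,\dots,y_m)$ is
$$\Delta(y)=\max_{i,j}\|y_i-y_j\|.$$
The letter $b$ without a subscript denotes a positive constant that may change from line to line.

Let $G$ be a directed graph on $\{1,\dots,m\}$, $m\ge2$, without self-edges. Agent $i$ receives information from the agents $j\in N_i$, with weights $a_{ij}>0$. The Laplacian is defined by $(Lx)_i=\sum_{j\in N_i}a_{ij}(x_i-x_j)$. A root is a node with a directed path to every other node.

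*Assumption 1.* The graph $G$ has a root, that is, it contains a directed spanning tree.

**Lemma 2** (see [16]). *Under Assumption 1, zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real parts.*

Applying Lemma 2 after removing the edges that enter a root shows that $-L$, with the row and column of that root deleted, is Hurwitz.

The next lemma is a quantitative form of a standard contraction argument [17]. Put $g(H)=3\,m!\,(mH)^m$.

**Lemma 3.** *Let Assumption 1 hold, let $k>0$ and $H\ge1$, and let the weights $\omega_{ij}(t)\in[k,Hk]$ be measurable. Every solution of the scalar system $\dot x_i=-\sum_{j\in N_i}\omega_{ij}(t)(x_i-x_j)+f_i$ satisfies*
$$\Delta(x(t))\le\Delta(x(t_0))+\frac{g(H)}{k}\sup_{[t_0,t]}\Delta(f).$$

*Proof.* Rescale time so that $k=1$. The transition matrix $\Phi(t,s)$ is row stochastic, so it does not increase $\Delta$. Let $\phi(t)$ be its column indexed by the root of a spanning tree. The root entry satisfies $\dot\phi_i\ge-mH\phi_i$, and every other entry satisfies $\dot\phi_i\ge-mH\phi_i+\phi_{\mathrm{parent}(i)}$. By induction, a node of depth $j$ has $\phi_i(s+\tau)\ge e^{-mH\tau}\tau^j/j!$.

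For $\tau=1/(mH)$, every entry of this column is at least $1/g(H)$. Hence $\Phi(s+\tau,s)$ contracts $\Delta$ by the factor $1-1/g(H)$. In the variation-of-constants formula, the forcing therefore contributes at most $\tau g(H)\sup\Delta(f)$, and $\tau\le1$. □

The following lemma shows that bounded solutions are small, even when the system is unstable. Its proof uses an indefinite Lyapunov function, as in the theory of dichotomies [18].

**Lemma 4.** *Let the real matrix $A(s)=A_0-sA_1$ be Hurwitz for some real $s$, so that the polynomial*
$$\chi(s)=\det\big(A(s)\otimes I+I\otimes A(s)\big)$$
*is not zero. Let $p\ge0$ be the order of vanishing of $\chi$ at $\theta\in\mathbb R$. Let $x$ be a bounded solution, for large $t$, of*
$$\dot x=\big[A(\theta+\sigma(t))+\Omega(t)\big]x+f,\qquad \sigma(t)=\frac1{\ln(t+e)},\qquad\|\Omega(t)\|=O(1/t).\tag{1}$$
*Then, with $b$ depending only on $A_0,A_1,\theta$, all sufficiently large $\tau$ satisfy*
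$$\|x(\tau)\|\le e^{-\sqrt\tau}+b(\ln\tau)^{3p/2}\sup_{t\ge\tau/2}\|f(t)\|.\tag{2}$$

*Proof.* When $\chi(s)\ne0$, the equation $A(s)^TX+XA(s)=-I$ has a unique solution $X(s)$. This solution is symmetric, and its entries are polynomials divided by $\chi$. Thus, near $\theta$,
$$\|X(s)\|\le b|s-\theta|^{-p},\qquad\|X'(s)\|\le b|s-\theta|^{-p-1}.$$
For $W=x^TX(\theta+\sigma(t))x$, we have
$$\dot W=-\|x\|^2+\dot\sigma\,x^TX'x+2x^TX\Omega x+2x^TXf.$$
The two middle terms are $O((\ln t)^{p+1}/t)\|x\|^2$. Hence, after a time that does not depend on $x$ or $f$,
$$\dot W\le-\tfrac12\|x\|^2+4\|X\|^2\|f\|^2.\tag{3}$$

On $[\tau/2,3\tau/2]$ we have $\|X\|\le h:=b(\ln\tau)^p$, and we may assume $h\ge1$. Put $\bar f=\sup_{t\ge\tau/2}\|f\|$ and $\varphi(t)=e^{-|t-\tau|/(4h)}$. Multiply (3) by $\varphi$ and integrate by parts over this interval. Since $|\dot\varphi W|\le\varphi\|x\|^2/4$ and $\int\varphi\le8h$, we obtain
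$$\int_{\tau/2}^{3\tau/2}\varphi\|x\|^2dt\le8he^{-\tau/(8h)}\sup\|x\|^2+128h^3\bar f^{\,2}.$$
For $t\in[\tau-1,\tau]$ we have $\varphi(t)\ge e^{-1/4}$, and (1) gives $\|x(\tau)\|\le b(\|x(t)\|+\bar f)$. Squaring the last inequality and integrating over $[\tau-1,\tau]$ proves (2). □

## 3. Problem Formulation

Consider the agents
$$\dot y_i=By_i+Cu_i+d_i,\qquad y_i\in\mathbb R^l,\quad i=1,\dots,m.\tag{4}$$
The disturbance $d_i$ need not lie in the range of $C$. In the edge-based setting, agent $i$ measures
$$w_{ij}=a_{ij}(y_i-y_j)+n_{ij},\qquad j\in N_i.\tag{5}$$
In the node-based setting, it measures only
$$w_i=\sum_{j\in N_i}a_{ij}(y_i-y_j)+n_i.\tag{6}$$
The weights are unknown to the agents.

*Assumption 5.* The pair $(B,C)$ is stabilizable and $C\ne0$. The disturbances $d_i$ are measurable and locally bounded, and the sensor noises are continuous.

Let $\nu(t)$ be the largest norm, at time $t$, of any disturbance or noise. By stabilizability there is $Q>0$ such that
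$$QB+B^TQ-QCC^TQ<0.\tag{7}$$
As in [3, 11], we use the feedback matrix $P=C^TQ$.

Our aim is a protocol, designed from $(B,C)$ alone, whose gains, inputs and disagreement are bounded whenever $\nu$ is bounded, and for which $\Delta(y(t))\to0$ when the perturbations die out.

## 4. Edge-Based Adaptive Designs

Choose $\theta>0$ and a nondecreasing, right-continuous, unbounded function $\kappa:[0,\infty)\to\{1,2,\dots\}$ such that
$$\sup_{r\ge0}\kappa(2r)/\kappa(r)<\infty.\tag{8}$$
Examples are $1+\lfloor r^2\rfloor$ and $1+\lfloor\ln(1+r)\rfloor$. Condition (8) permits arbitrarily slow growth. The protocol is
$$u_i=-\sum_{j\in N_i}\xi_{ij}Pw_{ij},\qquad \xi_{ij}=(\theta+\sigma_i(t))\,\kappa(r_{ij}(t)),\tag{9}$$
$$r_{ij}(t)=\max_{0\le s\le t}\|Pw_{ij}(s)\|,\qquad\sigma_i(t)=\frac1{\ln(t+c_i)}.\tag{10}$$
We call $r_{ij}$ a *record* and $\kappa(r_{ij})$ a *level*. The offsets $c_i\ge e$ are arbitrary. Each damping term solves $\dot\sigma_i=-\sigma_i^2e^{-1/\sigma_i}$, so no common time origin is needed. The agents exchange no messages.

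We first need an estimate for gains that are large and comparable. It is essential that the constant $M$ below does not depend on their ratio $H$.

**Lemma 6.** *Under Assumptions 1 and 5, there is $M\ge1$, depending only on $B,C,Q$, with the following property. Suppose that, almost everywhere on $[t_0,t_1]$,*
$$\dot y_i=By_i-C\sum_{j\in N_i}\omega_{ij}(t)P(y_i-y_j)+Cv_i+d_i,$$
*where $k\le\omega_{ij}\le Hk$, $k\ge Mg(H)$, $\|v_i\|\le k\rho$, and $\|d_i\|\le\rho$. Then*
$$\Delta(y(t))\le M\big(\Delta(y(t_0))+g(H)\rho\big),\qquad t\in[t_0,t_1].$$

*Proof.* After an orthogonal change of input coordinates and deletion of zero columns of $C$, we may assume that $\Sigma=PC=C^TQC$ is diagonal and positive definite. Put
$$z_i=Py_i,\qquad\eta_i=y_i-C\Sigma^{-1}z_i\in\ker P.$$
Let $Y$ and $Z$ be the maxima of $\Delta(y)$ and $\Delta(z)$ on $[t_0,t_1]$, and let $Y_0=\Delta(y(t_0))$. Constants in this proof depend only on $B,C,Q$.

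Each coordinate of $z$ obeys the system in Lemma 3. Its weights are $\omega_{ij}$ times a diagonal entry of $\Sigma$, and its forcing is a coordinate of $PBy_i+\Sigma v_i+Pd_i$. Since $k\ge1$,
$$Z\le b\big(Y_0+g(H)(Y/k+\rho)\big).\tag{11}$$

For $\eta=\eta_i-\eta_j$, we have $\dot\eta=(I-C\Sigma^{-1}P)\big(B(y_i-y_j)+d_i-d_j\big)$. Since $\eta^TQC=0$,
$$\frac d{dt}\eta^TQ\eta=\eta^T(QB+B^TQ-QCC^TQ)\eta+2\eta^TQ\big(BC\Sigma^{-1}(z_i-z_j)+d_i-d_j\big).$$
By (7), it follows that $\|\eta\|\le b(Y_0+Z+\rho)$. Together with (11), this gives
$$Y\le b_0\big(Y_0+g(H)\rho+g(H)Y/k\big)$$
for some $b_0\ge1$. Take $M=2b_0$ and absorb the last term into the left side. □

**Theorem 7.** *Let Assumptions 1 and 5 hold. For every $\theta>0$ and every initial state, system (4) with protocol (9)–(10) has a unique solution on $[0,\infty)$, and the following statements hold.*

*(i) There is $\Gamma$, depending only on $B,C,Q,\kappa,\theta$ and the weighted graph, such that*
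$$\Delta(y(t))+\max_{i,j}r_{ij}(t)\le\Gamma\Big(1+\Delta(y(0))+\sup_{[0,t]}\nu\Big),\qquad t\ge0.\tag{12}$$
*In particular, if $\nu$ is bounded, then the inputs are bounded, the levels change finitely many times, and every gain converges to a finite limit.*

*(ii) If $\nu(t)=O(t^{-\delta})$ for some $\delta>0$, then $\Delta(y(t))=O(t^{-\delta'})$ for every $\delta'<\delta$.*

*(iii) There is a countable set $\Theta$, depending only on $B,C,Q$ and the weighted graph, with the following property. For $\theta\notin\Theta$ and $D>0$, there is $\gamma$ such that all solutions with $\Delta(y(0))+\sup\nu\le D$ satisfy*
$$\limsup_{t\to\infty}\Delta(y(t))\le\gamma\limsup_{t\to\infty}\nu(t),\tag{13}$$
$$\int_0^T\Delta(y)^2dt\le\gamma\Big(1+\int_0^T\nu^2dt\Big)\quad\text{for all }T\ge0.\tag{14}$$
*If the weights and the entries of $B,C,Q$ are algebraic numbers, then $\Theta$ contains only algebraic numbers. Thus $\theta=\pi$ serves for all such networks.*

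*Proof.* Number the measurements $\alpha=1,\dots,E$, and write $w_\alpha=w_\alpha^0+n_\alpha$, where $w^0_\alpha$ is the noise-free part. Let $r_\alpha$ and $\xi_\alpha$ be the corresponding record and gain. Write $\alpha\sim i$ if the measurement belongs to agent $i$. Each edge enters exactly one measurement.

While the levels are constant, the system is linear. The records are continuous, and $\kappa$ is integer valued and right-continuous, so the levels are constant on a right neighborhood of every time. The solution is therefore determined uniquely from one level change to the next. It can cease to exist only if a record becomes unbounded in finite time, which (12) will exclude.

*Step 1: choice of scales.* Put
$$a_-=\theta\min a_{ij},\qquad a_+=(\theta+1)\max a_{ij},\qquad J=E(E+1)+1,$$
where the minimum and maximum are over edges. Also put
$$b_1=1+\frac{E(\theta+1)(1+\|P\|)}{a_-},\qquad b_2=(1+\|P\|)\Big(1+\max_i\sum_{j\in N_i}a_{ij}\Big),\qquad\varepsilon=\frac1{2b_2JM^J}.$$
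Set $\delta_0=1$, and proceed recursively for $\ell=1,\dots,E+1$. By (8), there is $\Lambda_\ell\ge1$ such that $\kappa(R)\le\Lambda_\ell\,\kappa(\delta_{\ell-1}R)$ for all $R\ge0$. Define
$$H_\ell=\frac{\Lambda_\ell a_+}{a_-},\qquad\delta_\ell=\min\Big\{\frac{\delta_{\ell-1}}2,\ \frac{\varepsilon}{b_1g(H_\ell)}\Big\}.\tag{15}$$
Since $\kappa$ is unbounded, there is $R_0>0$ such that
$$a_-\kappa(\delta_{\ell-1}R_0)\ge Mg(H_\ell),\qquad\ell=1,\dots,E+1.\tag{16}$$
None of these constants depends on the solution.

*Step 2: an empty band.* Fix $T$ in the interval of existence, and put
$$\bar\nu=\sup_{[0,T]}\nu,\qquad R=\max\{R_0,\ \max_\alpha r_\alpha(T)\}.$$
There are $E+1$ disjoint bands $(\delta_\ell R,\delta_{\ell-1}R]$ and only $E$ records. Hence, at each time, some band contains no record. A record is nondecreasing, so it enters a new band at most $E+1$ times. Therefore $[0,T]$ splits into at most $J$ intervals, in the interior of each of which one fixed band is empty.

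*Step 3: comparison with large gains.* Consider one such interval $[t_0,t_1]$, with empty band $\ell$. Put $K=\kappa(\delta_{\ell-1}R)$ and, for $\alpha\sim i$,
$$\tilde\xi_\alpha=(\theta+\sigma_i)\max\{\kappa(r_\alpha),K\}.$$
Then $\theta K\le\tilde\xi_\alpha\le(\theta+1)\Lambda_\ell K$. The actual input can be rewritten as
$$u_i=-\sum_{\alpha\sim i}\tilde\xi_\alpha Pw^0_\alpha+v_i,\qquad v_i=\sum_{\alpha\sim i}\big[(\tilde\xi_\alpha-\xi_\alpha)Pw_\alpha-\tilde\xi_\alpha Pn_\alpha\big].$$
If $\tilde\xi_\alpha\ne\xi_\alpha$, then $r_\alpha<\delta_{\ell-1}R$. Because the band is empty, this forces $\|Pw_\alpha\|\le r_\alpha\le\delta_\ell R$. Also $0\le\tilde\xi_\alpha-\xi_\alpha\le(\theta+1)K$. Thus
$$\|v_i\|\le E(\theta+1)K\big(\delta_\ell R+\Lambda_\ell\|P\|\bar\nu\big).$$
By (16), Lemma 6 applies to the edge weights $\tilde\xi_\alpha a_{ij}$, with
$$k=a_-K,\qquad H=H_\ell,\qquad\rho=b_1(\delta_\ell R+\Lambda_\ell\bar\nu).$$
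Using (15) and writing $b_3=\max_\ell b_1\Lambda_\ell g(H_\ell)$, we get
$$\Delta(y(t))\le M\big(\Delta(y(t_0))+\varepsilon R+b_3\bar\nu\big),\qquad t\in[t_0,t_1].\tag{17}$$

*Step 4: proof of (i).* Let $Y=\max_{[0,T]}\Delta(y)$. Applying (17) on at most $J$ consecutive intervals gives
$$Y\le M^J\Delta(y(0))+JM^J(\varepsilon R+b_3\bar\nu).$$
The definition of the records gives $R\le R_0+b_2(Y+\bar\nu)$. By the choice of $\varepsilon$,
$$Y\le M^J\Delta(y(0))+\frac{R_0}{2b_2}+\frac{Y+\bar\nu}2+JM^Jb_3\bar\nu.$$
This bounds $Y$, and then $R$, as claimed in (12). The remaining assertions of (i) follow because the levels are nondecreasing integers.

*Step 5: proof of (ii).* For a vector $\mathbf k$ of $E$ positive integers, let $L_{\mathbf k}$ be the Laplacian in which each $a_{ij}$ is multiplied by the level of its measurement. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$ with algebraic entries. Put
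$$x=(U^T\otimes I)y,\qquad A_{\mathbf k}(s)=I\otimes B-s\,(U^TL_{\mathbf k}U)\otimes CP.$$
The quantities $\|x\|$ and $\Delta(y)$ are comparable. Moreover, $L_{\mathbf k}=L_{\mathbf k}UU^T$ and $\sigma_i-\sigma=O(1/t)$. Hence, while the levels equal $\mathbf k$, the vector $x$ satisfies (1) with $A=A_{\mathbf k}$ and $\|f\|\le b\nu$, where $b$ depends on $\mathbf k$.

The spectrum of $A_{\mathbf k}(s)$ is the union of the spectra of $B-s\lambda CP$, where $\lambda$ runs over the nonzero eigenvalues of $L_{\mathbf k}$. By (7), such a matrix is Hurwitz when $2s\operatorname{Re}\lambda\ge1$. By Lemma 2, $A_{\mathbf k}(s)$ is therefore Hurwitz for large $s$.

For bounded $\nu$, part (i) shows that $x$ is bounded and that the levels are eventually constant. Estimate (2) now proves (ii).

*Step 6: proof of (iii).* Let $\Theta$ be the set of all real roots of the polynomials $\chi_{\mathbf k}$ associated with the matrices $A_{\mathbf k}$. There are countably many of these polynomials and none is zero, so $\Theta$ is countable. For algebraic data, their coefficients and hence their roots are algebraic.

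Let $\theta\notin\Theta$. Then $p=0$ in Lemma 4 for every $\mathbf k$. By (12), the level vectors that occur lie in a finite set determined by $D$, so (2) gives (13).

For this finite set, (3) holds after a common time $T_1$, with $\|X\|$ uniformly bounded. Integrate (3) over each interval of constant levels in $[T_1,T]$. The number of these intervals and the values of $W$ at their endpoints are bounded in terms of $D$. So is the integral of $\Delta(y)^2$ over $[0,T_1]$. Summing gives (14). □

*Remark 8.* If $\Delta(y(0))+\sup\nu\le D$, every gain is at most $(\theta+1)\kappa(\Gamma(1+D))$. For logarithmic $\kappa$ this is $O(\ln D)$ as $D\to\infty$, which addresses the concern in [11] about large initial states. The price of a slowly growing $\kappa$ is that the error may become large before the gains are adequate. The constant $\Gamma$ from the proof is very conservative.

The final levels are not claimed to be stabilizing. A later disturbance may cause another transient and another level change, and (12) and (14) account for all such events. Unlike [9, 10], we do not prescribe the accuracy under persistent disturbances.

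## 5. Node-Based Adaptive Designs

When only the aggregate (6) is available, take
$$u_i=-\zeta_iPw_i,\qquad\zeta_i=(\theta+\sigma_i(t))\,\kappa(r_i(t)),\qquad r_i(t)=\max_{0\le s\le t}\|Pw_i(s)\|.\tag{18}$$
An agent without neighbors sets $u_i=0$.

**Theorem 9.** *Under Assumptions 1 and 5, all conclusions of Theorem 7 hold for protocol (18), with $r_i$ in place of $r_{ij}$.*

*Proof.* The proof of Theorem 7 used only two properties of the measurements. Each noise-free measurement of agent $i$ is a sum of terms $a_{ij}(y_i-y_j)$, and each edge enters exactly one measurement. Both properties hold for (6), so the proof applies with $E$ equal to the number of agents that have neighbors. □

Since sensor noise is allowed, the protocol can be cascaded with an observer of the type used in [10]. Let $F$ have full row rank, and let $(F,B)$ be detectable. Suppose that agent $i$ has an observer state $\hat y_i$ and receives only
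$$w_i^o=\sum_{j\in N_i}a_{ij}F(y_i-y_j)+n_i^o,\qquad\hat w_i=\sum_{j\in N_i}a_{ij}(\hat y_i-\hat y_j)+\hat n_i,$$
where both noises are continuous and included in $\nu$. By detectability there is $Q_o>0$ with $Q_oB+B^TQ_o-F^TF<0$. Put $C_o=Q_o^{-1}F^T$, and use
$$\dot{\hat y}_i=B\hat y_i+Cu_i-\zeta_i^oC_o(F\hat w_i-w_i^o),\qquad u_i=-\zeta_iP\hat w_i.\tag{19}$$
The gains $\zeta_i^o$ and $\zeta_i$ are formed as in (18), from the records of $\|F\hat w_i-w_i^o\|$ and $\|P\hat w_i\|$, respectively.

**Corollary 10.** *Under Assumptions 1 and 5, the conclusions of Theorem 7 hold for (19), with $\Delta(y(0))+\Delta(\hat y(0))$ in place of $\Delta(y(0))$ and with $F,Q_o$ included among the data.*

*Proof.* We have $C_o^TQ_o=F$, and $(B,C_o,Q_o)$ satisfies (7). The errors $\epsilon_i=\hat y_i-y_i$ obey (4) and (18) for this triple, independently of $u$. Their disturbances are $-d_i$, and their sensor noises are $\hat n_i-F^T(FF^T)^{-1}n_i^o$. Apply Theorem 9 to these errors. Then apply it to $y$, for which $\hat w_i$ has the form (6) with noise $\sum_ja_{ij}(\epsilon_i-\epsilon_j)+\hat n_i$. Take the union of the two exceptional sets. □

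## 6. Distributed Optimization

If an undisturbed agent converges to a point $y$, then $By\in\operatorname{Im}C$. Let the columns of $\Pi$ be a basis of this space of equilibria, and choose $\Psi$ with $B\Pi+C\Psi=0$. Consider the problem
$$\min\ \sum_{i=1}^mh_i(y)\qquad\text{subject to }By\in\operatorname{Im}C.\tag{20}$$
Under the matching condition of [11], the unconstrained minimizer satisfies this constraint automatically. We do not impose that condition.

*Assumption 11.* The graph is strongly connected, each agent knows its out-degree, and agent 1 measures its own state. Each $\nabla h_i$ is globally Lipschitz, and $\bar h(s)=\sum_ih_i(\Pi s)$ is strongly convex. The Lipschitz and convexity constants are unknown.

Let $y^*=\Pi s^*$ solve (20). Agent $i$ reads its gradient only at its current state, and it sends two auxiliary vectors $s_i,q_i$ to its out-neighbors. Put $o_1=1$, and let $o_i$ be the out-degree of agent $i$ for $i\ne1$. The algorithm is
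$$\begin{aligned}
\dot s_1&=-\beta(t)q_1,\qquad\beta(t)=(t+c_1)^{-1/2},\\
\dot s_i&=-\sum_{j\in N_i}(s_i-s_j)+n_i^s,\qquad i\ne1,\\
\dot q_i&=\Pi^T\nabla h_i(y_i)-o_iq_i+\sum_{j\in N_i\setminus\{1\}}q_j+n_i^q,\\
u_i&=\Psi s_i-\sum_j\xi_{ij}Pw_{ij}.
\end{aligned}\tag{21}$$
The gains are those of (9)–(10). The last sum runs over $N_i$, and for agent 1 it also includes $w_{10}=y_1-\Pi s_1+n_{10}$. The noises $n_i^s,n_i^q,n_{10}$ represent errors in communication, gradient readings and the state measurement. They are included in $\nu$.

**Theorem 12.** *Let Assumptions 5 and 11 hold, and let $\theta>0$. Suppose that $\nu$ and all initial states are bounded by $D$. Then all signals in (4) and (21) exist and are bounded on $[0,\infty)$, and the gains converge. If $\nu(t)=O(t^{-\delta})$ for some $\delta>0$, then $y_i(t)\to y^*$ for every $i$.*

*Moreover, if $\theta$ lies outside a countable set depending only on $B,C,Q$ and the weighted graph, then*
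$$\limsup_{t\to\infty}\|y_i(t)-y^*\|\le\gamma\limsup_{t\to\infty}\nu(t),$$
*where $\gamma$ depends on the initial states and perturbations only through $D$.*

*Proof.* Write $s=s_1$ and $S(T)=\max_{[0,T]}\|\dot s\|$. Constants $b$ may depend on $D$ and the problem data, but not on $T$. We estimate four errors in turn on $[0,T]$.

First, by the observation after Lemma 2, the differences $\tilde s_i=s_i-s$, $i\ne1$, obey a Hurwitz linear system driven by $\dot s$ and the noises. Hence $\|\tilde s\|\le b(1+S(T))$.

Second, put $x_i=y_i-\Pi s$, and add a virtual agent $x_0\equiv0$ with an edge of weight one to agent 1. Then
$$\dot x_i=Bx_i-C\sum_j\xi_{ij}Pw_{ij}+\big(d_i+C\Psi\tilde s_i-\Pi\dot s\big).\tag{22}$$
This is the system of Theorem 7 on a graph rooted at 0. By (12), $\|x\|$ and all records are at most $b(1+S(T))$.

Third, write the linear part of the $q$-equation as $(Z\otimes I)q$. The first column of $Z$ is $(-1,0,\dots,0)^T$. After deletion of the first row and column, $-Z^T$ agrees with the corresponding submatrix of the unweighted Laplacian of the reversed graph. Hence $Z$ is Hurwitz. Also $\mathbf 1^TZ=(-1,0,\dots,0)$. Therefore the Lipschitz function
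$$\bar q(s)=-(Z^{-1}\otimes I)\operatorname{col}\big(\Pi^T\nabla h_i(\Pi s)\big)$$
has first block $\nabla\bar h(s)$. The difference $\tilde q=q-\bar q(s)$ obeys a Hurwitz system whose forcing is at most $b(\|x\|+\|\dot s\|+\nu)$ almost everywhere. Thus $\|\tilde q\|\le b(1+S(T))$.

Fourth, $\dot s=-\beta(\nabla\bar h(s)+\tilde q_1)$. If $\mu$ is the strong convexity constant and $V=\|s-s^*\|^2$, then
$$\dot V\le-\beta\big(\mu V-\|\tilde q\|^2/\mu\big).\tag{23}$$
It follows that $\|s-s^*\|\le b(1+S(T))$, and consequently
$$\|\dot s(t)\|\le b\beta(t)(1+S(t)).\tag{24}$$

We next bound $S$. Let $\mathcal X(t)=\max_{[0,t]}(\|s\|+\|q\|)$. Since $S\le\mathcal X$, the bound on $x$ and (21) give $\|\dot s\|+\|\dot q\|\le b(1+\mathcal X)$. Gronwall's inequality bounds $\mathcal X$, and hence $S$ and the records, on finite intervals. Thus the solution is global. Choose $T_0$ such that $b\beta(T_0)\le1/2$ in (24). Then $S(T)\le\max\{S(T_0),1\}$ for all $T$. All signals are therefore bounded in terms of $D$, the gains converge, and $\dot s=O(t^{-1/2})$.

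If $\nu$ decays polynomially, then so do $\tilde s$ and the disturbance in (22). Theorem 7(ii) gives $x\to0$, and then $\tilde q\to0$. Since $\int_0^\infty\beta\,dt=\infty$, (23) gives $s\to s^*$.

Finally, let $\theta$ avoid the exceptional set of the extended graph. The same chain of estimates, now using (13), bounds the upper limits of $\|\tilde s\|$, $\|x\|$, $\|\tilde q\|$ and $\|s-s^*\|$ by $b\limsup\nu$. □

## 7. Examples and Limitations

*Example 13.* With noisy measurements, the damped law of [11] reads
$$\dot\xi_{ij}=\|Pw_{ij}\|^2-\sigma_{ij}(\xi_{ij}-\tilde\xi_{ij}),\qquad\dot{\tilde\xi}_{ij}=\rho_{ij}(\xi_{ij}-\tilde\xi_{ij}),$$
where $\sigma_{ij},\rho_{ij}$ are positive constants. Thus $\xi_{ij}+(\sigma_{ij}/\rho_{ij})\tilde\xi_{ij}$ has derivative $\|Pw_{ij}\|^2$. Suppose that both sensors on an undirected edge have the same constant bias $n$, with $Pn\ne0$. Then $w_{ij}+w_{ji}=2n$, so
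$$\|Pw_{ij}\|^2+\|Pw_{ji}\|^2\ge2\|Pn\|^2.$$
Whatever inputs are applied, these adaptive variables are unbounded. Under the same bias, the levels of (9) change only finitely many times.

Theorem 7 has two restrictions: the gains remember past perturbations, and (13) has exceptional cases. Both are already unavoidable for a scalar leader and follower with $B=C=1$. Their difference satisfies
$$\dot x=x-\xi w+d,\qquad w=ax+n,\qquad a>0.\tag{25}$$
A *gain law* is any deterministic causal map, independent of $a$, from continuous signals $w$ to measurable, locally bounded gains $\xi\ge0$.

**Proposition 14.** *Consider (25) with any gain law.*

*(i) Suppose that, for every $a>0$, the unperturbed solution from $x(0)=1$ tends to zero with bounded gain. Then, for $a=1$, $x(0)=0$, and every $K>0$, there are bounded $n,d$ tending to zero and a solution with $\limsup\xi\ge K$.*

*(ii) Suppose that the gain produced by $w\equiv1$ converges to a finite positive limit. Then there are $a>0$ and a bounded $d$ tending to zero such that, with $n=0$, some solution does not tend to zero.*

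*Proof.* For (i), take the unperturbed solution for $a=1/K$, with measurement $w$ and gain $\xi$. Since $x(t)=\exp\int_0^t(1-\xi/K)\,ds$ tends to zero, we have $\limsup\xi\ge K$. Now take $a=1$, $n=w$, and $d=\xi w$. Then $x\equiv0$ is a solution with the same measurement, and hence with the same gain.

For (ii), let $\xi(t)\to\xi_\infty$ be the response to $w\equiv1$. Take $a=1/\xi_\infty$ and $d=\xi-\xi_\infty$. Then $x\equiv\xi_\infty$ solves (25). □

## 8. Conclusion

For identical stabilizable linear agents on a fixed directed graph with a spanning tree, exact consensus is compatible with freedom from gain drift under bounded disturbances and bounded continuous sensor noise. Neither global information nor a noise bound is needed. The result holds for edge-based and node-based designs, and it extends to output feedback and to optimization under the additional conditions of Sections 5 and 6. The convergence proof relies on the disagreement dynamics becoming linear and slowly varying, so switching graphs and nonlinear agents are not covered.
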